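\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\crefname{algocf}{Algorithm}{Algorithms}
\Crefname{algocf}{Algorithm}{Algorithms}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\rg}[1]{\langle #1\rangle}
\renewcommand{\lg}{\log_2}

\title{Sampling Words with Prescribed Letter Counts within Two Bits of the Entropy, in Expected Time Linear in the Output}
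\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact sampler for the uniform distribution on the $M$ words of length $n$ over $\{0,\dots,r\}$ with prescribed positive letter counts.
For every $r\ge1$ and all counts, it reads on average fewer than $\lg M+2$ fair bits, and the constant $2$ cannot be lowered.
Its expected cost is $O(n\lg(r+1))$, the size of the output, in the bit-RAM of Bodini and Durand, and $O(n)$ on a multitape Turing machine when $r$ is fixed.
The sampler of Bodini and Durand reads $(1+O(1/\log n))\lg M$ bits and costs $O(n\lg^2(r+1)+r\sqrt n)$ in the bit-RAM.
For all but a proportion $O(r^{1/3}n^{-1/4})$ of the count vectors, the number of bits that we read has exactly the optimal distribution of Knuth and Yao.
This holds for every count vector if the sampler is given one extra bit, which depends only on the counts and can be computed once in quasi-linear time.
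The sampler rests on a bijection from $\{0,\dots,M-1\}$ onto the words whose average cost is linear in the size of the output.
Each step of this bijection rewrites only the leading bits of the rank, except on a small set of ranks, where it is completed by exact arithmetic.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $r\ge1$ and a vector $k=(k_0,\dots,k_r)$ of positive integers with sum $n$.
Let $\W(k)$ be the set of words that contain $k_j$ copies of the letter $j$ for each $j$, and put
\[
M=|\W(k)|=\binom{n}{k_0,\dots,k_r},\qquad\Ent=\lg M.
\]
The case $r=1$ is that of subsets of a given size, and the case $r=n-1$ that of permutations.
The problem is to produce an exactly uniform element of $\W(k)$ from fair random bits, while keeping both the number $F$ of bits read and the running time small.
Knuth and Yao~\cite{KnuthYao1976} determined the best possible $F$ when time is disregarded.
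Every exact sampler satisfies $\E F\ge\Ent$ and
\begin{equation}\label{eq:ky}
\Prob(F>d)\ge\frac{2^d\bmod M}{2^d}\qquad\text{for all }d\ge0.
\end{equation}
We call a sampler \emph{Knuth--Yao optimal} if equality holds in~\eqref{eq:ky} for all $d$; it then satisfies $\E F<\Ent+2$.
For the time, the benchmark is the size $n\lceil\lg(r+1)\rceil$ of the output.
We count bit operations in the \emph{bit-RAM} of Bodini and Durand~\cite{BD} (\cref{sec:model}), and also steps of a multitape Turing machine.

The classical way to reach~\eqref{eq:ky} is to draw a rank below $M$ with the Fast Dice Roller~\cite{Lumbroso2013} and to apply enumerative decoding~\cite{Cover1973}.
With fast multiplication, this takes a polylogarithmic time per letter~\cite{Ryabko1998}.
Enumerative codes become cheaper if the counts are rounded to floating-point numbers~\cite{Immink1997,TER2008}, but they then cease to be bijections; a recent code of Ryabko~\cite{Ryabko2026} has a redundancy of at most $3$ bits and costs $O(\log^3n)$ per letter.
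Among general-purpose samplers, the interval algorithm~\cite{HanHoshi1997} reads $\Ent+O(1)$ bits but handles long numbers.
Randomness recycling~\cite{DraperSaad2026,DHS2026} reads $\Ent+O(\log n)$ bits and performs arithmetic on integers of order $\log n$ bits for each letter.
Recycling was applied to subsets in~\cite{BDGascom,Zhang2026}.

The best previous result that we know with a linear number of bit operations is the main theorem of~\cite{BD}.
For $n$ large enough, it gives a sampler with $\E F\le(1+O(1/\log n))\Ent$ and an expected cost of $O(n\lg^2(r+1)+r\sqrt n)$.
For balanced binary words, this bound allows an excess of order $n/\log n$ bits.
Bodini and Durand ask whether a relative excess $o(1/\log n)$ is possible in linear time, and whether the assembly of their word, which is responsible for the factor $\lg^2(r+1)$, can be done in time $O(n\lg(r+1))$.
We reduce the total excess to less than two bits and the total time to $O(n\lg(r+1))$.

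\begin{theorem}[informal version of \cref{thm:main}]\label{thm:intro}
There is a sampler for the uniform distribution on $\W(k)$ that reads on average fewer than $\Ent+2$ bits, for all $r\ge1$ and all positive counts.
On average, it performs $O(n\lg(r+1))$ bit operations in the bit-RAM and, for fixed $r$, $O(n)$ steps on a multitape Turing machine.
It is Knuth--Yao optimal for all but a proportion $O(r^{1/3}n^{-1/4})$ of the count vectors, and for all of them if it is given one precomputed bit depending on $k$.
\end{theorem}

The relative excess is thus $o(1/\log n)$ as soon as $\Ent/\log n\to\infty$.
Some condition is needed here, since every sampler has an excess of at least $2-o(1)$ bits for $k=(2^a,1)$ (\cref{lem:lower}).

We return to enumerative decoding, but list the words in an order designed to be decoded quickly.
A long word is cut into two halves, whose letter counts are hypergeometric, as in the subset sampler of Sanders et al.~\cite{Sanders}.
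For a word of length $s$, only about $\sqrt s$ values of each count are likely.
We select among them using rounded numbers of words, as in~\cite{Immink1997,TER2008}, and only the $O(\log s)$ leading bits of the rank.
The other bits are passed to the two halves untouched, much as in the spillover representation of P\u{a}tra\c{s}cu~\cite{Patrascu2008}.
A cut then costs much less than $s$, and all the cuts together cost $O(n)$.
Once the length is polynomial in the size of the alphabet, the letters are taken one at a time from an urn.

Rounding leaves a few ranks without an image and as many outcomes without a preimage.
The main point of the construction is to match these two sets separately at each step, where both have an explicit description.
Every step is then a bijection, so that no randomness is lost and the ranks remain exactly uniform.
This uniformity shows in turn that exact arithmetic is rarely needed.
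Computing in floating point, with a rare recourse to higher precision, is a familiar device in random generation~\cite{DeniseZimmermann1999}.
We use it again to draw the initial rank, since we cannot afford to compute $M$ at every run.

\Cref{sec:algorithm} defines the bijection and states the main theorem, and \cref{sec:model} collects the tools.
Short and long words are analysed in \cref{sec:short,sec:long}, and the initial rank is drawn in \cref{sec:rank}.
\Cref{sec:proof} proves the main theorem, and \cref{sec:conclusion} lists what remains open.

\section{The sampler}\label{sec:algorithm}

Write $\sigma=r+1$ and $\rg Z=\{0,\dots,Z-1\}$, and extend the notation $\W(c)$ to vectors $c$ of $\sigma$ non-negative integers.
The sampler draws a uniform $X\in\rg M$ and calls a deterministic recursive procedure \textsc{Decode}$(k,X)$.
A call \textsc{Decode}$(c,X)$ is a \emph{node}, of \emph{length} $s=c_0+\dots+c_r$.
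The node is \emph{long} if $s>\sigma^8$, and \emph{short} otherwise.

A node of length $s$ works at the precision $P=6\lceil\lg s\rceil$.
An \emph{estimate} of a positive integer $Z$ is an integer $\hat Z$, stored as a mantissa and an exponent of $O(P)$ bits each, such that
\[
(1-2^{-P-2})Z\le\hat Z\le Z.
\]
Its \emph{scale} is $e=\max(0,\lfloor\lg\hat Z\rfloor-P)$.
Estimates are produced by fixed deterministic procedures, given in \cref{lem:stirling,lem:running}, which never look at the rank.

The procedure is a sequence of \emph{steps}.
A step is a bijection from $\rg Z$ onto a set $S$ of $Z$ pairs of integers, and is always built in the same way.
We first specify an injection from an initial segment $\rg G$ into $S$, the \emph{fast branch}.
The \emph{slow branch} then sends $G,G+1,\dots,Z-1$ to the remaining elements of $S$, taken in lexicographic order.
There are three kinds of steps.

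A long node cuts the word into halves of lengths $s'=\lfloor s/2\rfloor$ and $s''=s-s'$.
It determines in turn the numbers $t_0,\dots,t_r$ of copies of each letter in the first half.
Suppose that $t_0,\dots,t_{j-1}$ are known, and let $a=s'-\sum_{i<j}t_i$ and $b=s''-\sum_{i<j}(c_i-t_i)$ be the numbers of positions left in the two halves.
The number of words compatible with these values is
\begin{equation}\label{eq:count}
Z=\frac{s'!}{a!\,\prod_{i<j}t_i!}\cdot\frac{s''!}{b!\,\prod_{i<j}(c_i-t_i)!}\cdot\frac{(a+b)!}{\prod_{i\ge j}c_i!}.
\end{equation}
Let $Z_t$ be the number of those with $t_j=t$.
It is given by the same formula, with $j+1$ in place of $j$, if $\max(0,c_j-b)\le t\le\min(c_j,a)$, and it vanishes otherwise.
Call $t$ \emph{typical} if $Z_t>0$ and $|t-\mu|\le\sqrt{Ps}$, where $\mu=c_ja/(a+b)$, or $\mu=0$ if $a+b=0$.

The \emph{choice step} maps $\rg Z$ onto $\{(t,Y):Y\in\rg{Z_t}\}$.
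Let $e$ be the scale of $\hat Z$.
Put $m_t=\lfloor\hat Z_t/2^e\rfloor$ if $t$ is typical and $m_t=0$ otherwise, and let $G=2^e\sum_tm_t$.
The fast branch is
\begin{equation}\label{eq:choice}
u2^e+y\longmapsto(t,\,u'2^e+y),\qquad y\in\rg{2^e},
\end{equation}
where $t$ and $u'\in\rg{m_t}$ are defined by $u=\sum_{i<t}m_i+u'$.
Its image is the set of the $(t,Y)$ with $Y<m_t2^e$, and $m_t2^e\le Z_t$.

\begin{example}\label{ex:choice}
To see the mechanism on small numbers, take $c=(3,3)$ and $j=0$, so that $Z=20$ and $(Z_0,\dots,Z_3)=(1,9,9,1)$.
Pretend that $e=2$, that the estimates are exact, and that the typical values are $1$ and $2$.
Then $m_1=m_2=2$ and $G=16$.
The rank $13$, written $11\,01$ in binary, has $u=3$; it gives $t=2$ and the new rank $1\,01$, and its last two bits play no part.
The slow branch sends $16,17,18,19$ to $(0,0),(1,8),(2,8),(3,0)$.
\end{example}

After $\sigma$ choice steps, the counts $c'=(t_0,\dots,t_r)$ and $c''=c-c'$ of the halves are known.
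The rank now lies in $\rg{Z'Z''}$, where $Z'=|\W(c')|$ and $Z''=|\W(c'')|$.
The \emph{product step} maps this set onto $\rg{Z'}\times\rg{Z''}$.
Let $e'$ and $e''$ be the scales of $\hat Z'$ and $\hat Z''$, let $m'=\lfloor\hat Z'/2^{e'}\rfloor$ and $m''=\lfloor\hat Z''/2^{e''}\rfloor$, and let $G=m'm''2^{e'+e''}$.
The fast branch is
\begin{equation}\label{eq:product}
u2^{e'+e''}+y'2^{e''}+y''\longmapsto\big(\lfloor u/m''\rfloor2^{e'}+y',\ (u\bmod m'')2^{e''}+y''\big),
\end{equation}
where $y'\in\rg{2^{e'}}$ and $y''\in\rg{2^{e''}}$.
Its image is $\rg{m'2^{e'}}\times\rg{m''2^{e''}}$.

A short node writes its letters from left to right.
Let $c$ now denote the counts that remain, $\nu$ their sum, and $Z=|\W(c)|$, so that $Z_x=c_xZ/\nu$ words begin with the letter $x$.
The \emph{urn} is an array, indexed by $\rg\nu$, of the pairs $(x,j)$ with $j\in\rg{c_x}$; it is initially sorted.
The \emph{urn step} maps $\rg Z$ onto $\{(x,Y):Y\in\rg{Z_x}\}$.
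Let $e$ be the scale of $\hat Z$, let $q=\lfloor\hat Z/(\nu2^e)\rfloor$, and let $G=\nu q2^e$.
The fast branch is
\begin{equation}\label{eq:urn}
(iq+\rho)2^e+y\longmapsto\big(x,\,(jq+\rho)2^e+y\big),\qquad i\in\rg\nu,\ \rho\in\rg q,\ y\in\rg{2^e},
\end{equation}
where $(x,j)$ is the entry $i$ of the urn.
Its image is the set of the $(x,Y)$ with $Y<c_xq2^e$, and $c_xq2^e\le Z_x$.
After either branch, we delete the pair $(x,c_x-1)$ and move the last entry of the urn into its cell.

Returning $j$ to the rank is a form of the rank recycling of~\cite{BD,Zhang2026}, and is close to a decoding step of Duda's asymmetric numeral systems~\cite{Duda2013}.
For permutations, the exchanges in the urn are those of Myrvold and Ruskey~\cite{MyrvoldRuskey2001}.
Note that we delete $(x,c_x-1)$, not $(x,j)$.
The urn therefore depends only on the letters already written, which avoids the correlation between a Fisher--Yates array and the recycled ranks observed in~\cite{Zhang2026}.

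\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Decode}$(c,X)$, for $0\le X<|\W(c)|$}\label{alg:decode}
$s\leftarrow c_0+\dots+c_r$; $P\leftarrow6\lceil\lg s\rceil$\;
\eIf{$s>\sigma^8$}{
  \lFor{$j\leftarrow0$ \KwTo $r$}{$(t_j,X)\leftarrow$ the image of $X$ by the choice step}
  $(X',X'')\leftarrow$ the image of $X$ by the product step\;
  \textsc{Decode}$(c',X')$; \textsc{Decode}$(c'',X'')$\;
}{
  fill the urn\;
  \While{the estimate of $|\W(c)|$ has a positive scale}{
    $(x,X)\leftarrow$ the image of $X$ by the urn step\;
    write $x$; delete $(x,c_x-1)$ from the urn; $c_x\leftarrow c_x-1$\;
  }
  $x^*\leftarrow$ the smallest letter of maximal remaining count\;
  write the word of $\W(c)$ of lexicographic rank $X$, with $x^*$ moved to the front of the alphabet\;
}
\end{algorithm}

\Cref{alg:decode} combines the steps, and \cref{tab:steps} gives their costs.
A short node is either the root or a half of a long node, so that its length satisfies $\sigma\le s\le\sigma^8$.
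We refer to the values $t_j$ and the letters produced during a run as its \emph{choices}.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
step & node & cost of the fast branch & probability of the slow branch\\
\midrule
urn & short (\cref{sec:short}) & $O(\log\sigma)$ & $O(s^{-5})$\\
choice & long (\cref{sec:long}) & $\sigma\sqrt s\,\log^{O(1)}s$ & $O(s^{-5})$\\
product & long (\cref{sec:long}) & $\sigma\log^{O(1)}s$ & $O(s^{-6})$\\
\bottomrule
\end{tabular}
\caption{The steps of a node of length $s$, on a uniform rank. The cost of moving the rank from node to node is accounted for separately.}\label{tab:steps}
\end{table}

\begin{lemma}\label{lem:bijection}
\textsc{Decode}$(c,\cdot)$ is a bijection from $\rg{|\W(c)|}$ onto $\W(c)$.
If its argument is uniform, then the rank on which a step acts is uniform on the domain of this step, conditionally on the earlier choices.
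\end{lemma}

\begin{proof}
The estimates, the typical values and the urn are functions of $c$ and of the earlier choices.
Once these are fixed, the next step is a fixed bijection.
A choice step or an urn step partitions the ranks into classes of the same sizes as the corresponding classes of words, and renumbers each class from $0$.
A product step corresponds to the factorisation of a word into its halves.
The first claim follows by induction on the length and on the number of steps left in the node.

A step sends a uniform rank to a uniform pair.
After a choice step or an urn step, the new rank is therefore uniform given the choice.
After a product step, $X'$ and $X''$ are independent and uniform, and the choices of the first recursive call do not depend on $X''$.
This gives the second claim.
\end{proof}

The initial rank is drawn by a procedure \textsc{Rank}$(k,\gamma)$ (\cref{alg:rank} of \cref{sec:rank}), which runs the Knuth--Yao walk from an estimate of $M$.
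This estimate determines the first $\Theta(\log n)$ significant binary digits of $1/M$, up to a possible carry $\beta(k)\in\{0,1\}$ defined in~\eqref{eq:beta}.
The argument $\gamma$ is $0$ by default, and is set to $\beta(k)$ if this bit is available.
Our sampler is
\[
\textsc{Sample}(k,\gamma)=\textsc{Decode}\big(k,\textsc{Rank}(k,\gamma)\big).
\]

\begin{theorem}\label{thm:main}
Let $r\ge1$, let $k_0,\dots,k_r$ be positive integers with sum $n$, and let $\gamma\in\{0,\beta(k)\}$.
\begin{enumerate}[label=(\roman*)]
\item \textsc{Sample}$(k,\gamma)$ is a sampler for the uniform distribution on $\W(k)$.
\item The number $F$ of random bits that it reads satisfies $\Ent\le\E F<\Ent+2$.
\item Its expected cost is $O(n\lg(r+1))$ bit operations in the bit-RAM, with an absolute constant, and, for each fixed $r$, $O(n)$ steps on a multitape Turing machine.
The same bounds hold for the average cost of the bijection \textsc{Decode}$(k,\cdot)$ over $\rg M$.
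\item If $\gamma=\beta(k)$, it is Knuth--Yao optimal.
The bit $\beta(k)$ can be computed with $n\log^{O(1)}n$ bit operations.
For given $n$ and $r$, it vanishes for all but a proportion $O(r^{1/3}n^{-1/4})$ of the $\binom{n-1}r$ count vectors, with an absolute constant.
\end{enumerate}
\end{theorem}

In particular, (i)--(iii) hold for $\gamma=0$, with no precomputation and no exceptional input.
The two extreme sizes of the alphabet give the following.

\begin{corollary}\label{cor:subsets}
For $1\le k\le n-1$, the indicator word of a uniform $k$-subset of an $n$-set can be sampled on a multitape Turing machine with, on average, $O(n)$ steps and fewer than $\lg\binom nk+2$ random bits.
For $n\ge2$, a uniform permutation of $n$ elements can be sampled in the bit-RAM with, on average, $O(n\log n)$ bit operations and fewer than $\lg n!+2$ random bits.
\end{corollary}

\section{Model and tools}\label{sec:model}

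We use the bit-RAM of~\cite[Sec.~3]{BD} without change.
It has a memory of bits and a constant number of integer registers.
Unit cost is charged for a random bit, and for an access to the bit of memory addressed by a register.
Copies, additions, subtractions and comparisons cost the length of their operands, and this also applies to addresses.
Products and quotients have their schoolbook cost.
An increment or a decrement costs one plus the number of bits that it changes.
A word is an array of letters of $\lceil\lg\sigma\rceil$ bits.
We need two consequences of these rules.

\begin{enumerate}[label=(B\arabic*)]
\item\label{B:scan} Scanning $L$ consecutive bits in one direction, at addresses of $O(\log A)$ bits, costs $O(L+\log A)$.
The scan may be interrupted if a register is reserved for its pointer.
\item\label{B:tm} A fixed multitape Turing machine whose tapes are stored at addresses of $O(\log A)$ bits can be simulated at a cost of $O(\log A)$ per step.
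\end{enumerate}

Our Turing machines receive the counts in binary, and read the random bits from a one-way tape.
A \emph{sampler} must halt almost surely and have exactly the required output law.
We first check that the constant $2$ in \cref{thm:main} is the best possible.

\begin{lemma}[see \cite{KnuthYao1976}]\label{lem:lower}
Every sampler for the uniform distribution on $\W(k)$ satisfies $\E F\ge\Ent$ and~\eqref{eq:ky}.
For $k=(2^a,1)$, it satisfies $\E F\ge\Ent+2-o(1)$ as $a\to\infty$.
\end{lemma}

\begin{proof}
The bound $\E F\ge\Ent$ is the entropy bound of~\cite{KnuthYao1976}.
At most $\lfloor2^d/M\rfloor$ of the strings of $d$ bits can make the sampler halt with a given output, which gives~\eqref{eq:ky}.
If $M=2^a+1$, then $2^d\bmod M$ equals $2^d$ for $d\le a$, and $M-2^i$ for $d=a+i$ with $1\le i\le a$.
Hence $\E F\ge a+1+\sum_{i=1}^a(2^{-i}-2^{-a})=a+2-o(1)$, while $\Ent=a+o(1)$.
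\end{proof}

The next two lemmas concern estimates.

\begin{lemma}\label{lem:scale}
Let $\hat Z$ be an estimate of $Z$, of scale $e$.
Then $2^e\le\hat Z\le Z<2^{e+P+2}$.
If $e>0$, then $2^e\le2^{-P}Z$, and if $e=0$, then $\hat Z=Z$.
In both cases, $2^e-1\le2^{-P}Z$.
\end{lemma}

\begin{proof}
By the definition of the scale, $2^e\le\hat Z<2^{e+P+1}$, and $2^{e+P}\le\hat Z$ if $e>0$.
Moreover $Z\le2\hat Z$.
If $e=0$, the integer $Z-\hat Z$ is at most $2^{-P-2}Z<1$.
\end{proof}

\begin{lemma}\label{lem:stirling}
Let $s>256$, and let the positive integer $Z$ be given as a quotient of products of $f\le s$ factorials in all, with arguments at most $s$.
A Turing machine computes an estimate of $Z$, at the precision $P=6\lceil\lg s\rceil$, in $f\log^{O(1)}s$ steps.
\end{lemma}

\begin{proof}
Let $p=P+\lceil\lg s\rceil+7$.
We compute each $\ln i!$ within $2^{-p}$.
If $i\le p$, we start from the exact value of $i!$.
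If $i>p$, we use Stirling's series
\[
\Big(i+\frac12\Big)\ln i-i+\frac12\ln(2\pi)+\sum_{j=1}^{p-1}\frac{B_{2j}}{2j(2j-1)\,i^{2j-1}},
\]
whose error is bounded by the first omitted term~\cite[\S5.11(ii)]{DLMF}.
Since $|B_{2p}|\le4(2p)!/(2\pi)^{2p}$, this error is at most $\pi^{-2p}$.
The Bernoulli numbers, $\pi$, logarithms and floating-point exponentials are computable to $O(p)$ bits in time polynomial in $p$~\cite[Ch.~4]{BrentZimmermann}.
We thus obtain $\ln Z$ within $2^{-P-7}$, and then a floating-point number $\zeta$ with $|\zeta/Z-1|\le2^{-P-4}$.
The number $(1-2^{-P-3})\zeta$ lies between $(1-2^{-P-2})Z$ and $Z$, and so does its ceiling.
\end{proof}

Finally, the usual tabulation removes the schoolbook cost of arithmetic on short integers.

\begin{lemma}\label{lem:tables}
After a precomputation of $O(\sigma)$ bit operations, the bit-RAM multiplies and divides with remainder integers of $O(\log\sigma)$ bits at a cost of $O(\log\sigma)$.
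\end{lemma}

\begin{proof}
Use digits of $w=\lceil\frac14\lg\sigma\rceil$ bits.
Tabulate, at the bottom of the memory, the products of two digits and the quotients and remainders of two-digit integers by non-zero digits.
There are $O(2^{3w})=O(\sigma^{3/4})$ entries, and each costs $O(w^2)$.
Our integers have $O(1)$ digits.
Long multiplication and long division~\cite[Sec.~4.3.1, Algorithms M and D]{Knuth2} therefore need $O(1)$ look-ups, shifts, additions and subtractions, each of cost $O(w)$.
\end{proof}

\section{Short nodes: decoding from an urn}\label{sec:short}

Throughout this section, $\sigma\le s\le\sigma^8$, so that $P=O(\log\sigma)$.
We assume that the tables of \cref{lem:tables} are available and that the node works at addresses of $O(\log\sigma)$ bits.
A \emph{short operation} is an arithmetic operation, a shift or an array access on integers of $O(\log\sigma)$ bits; it costs $O(\log\sigma)$.
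A short node does not use \cref{lem:stirling}, which would be too slow, but updates its estimate from one letter to the next.

\begin{lemma}\label{lem:running}
The first estimate of a short node can be computed with $O(s)$ short operations, and each later one with $O(1)$ short operations, from the counts and the letters written.
\end{lemma}

\begin{proof}
The initial value $s!/\prod_xc_x!$ is obtained from $1$ by at most $2s$ multiplications and divisions by positive integers at most $s$.
Writing $x$ multiplies $Z$ by $c_x/\nu$.
Perform these at most $4s$ operations on a floating-point number $\zeta$ with a mantissa of $P+\lceil\lg s\rceil+5$ bits, always rounding down.
Each has a relative error of at most $2^{-P-4}/s$.
Hence $(1-2^{-P-2})Z\le\zeta\le Z$ at all times, and we take $\hat Z=\lceil\zeta\rceil$.
\end{proof}

\begin{theorem}\label{thm:short}
A short node of length $s$, given its counts and a uniform rank in binary, performs $O(s\log\sigma)$ bit operations on average, and uses $s^{O(1)}$ bits of memory.
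\end{theorem}

\begin{proof}
Together with the urn, we keep a two-dimensional array giving the cell of each pair $(x,j)$.
Only the entries with $j<c_x$ are ever read, so that the initialisation takes $O(s)$ short operations.
A deletion takes $O(1)$ of them.

The rank is stored as an array of bits.
By \cref{lem:scale}, its bits of index at least $e+P+2$ vanish.
Both the test $X<G$ and the map~\eqref{eq:urn} thus involve only the $P+2$ bits starting at index $e$, which we rewrite in place.
By~\ref{B:scan} and \cref{lem:running}, the fast branch costs $O(\log\sigma)$.

An urn step is performed only when $e>0$, and then
\[
Z-G\le Z-\hat Z+\nu2^e\le(s+1)2^{-P}Z.
\]
By \cref{lem:bijection}, its slow branch has probability $O(s^{-5})$.
This branch computes $Z$ and the $Z_x$ exactly, and locates $X-G$ among consecutive intervals of lengths $Z_x-c_xq2^e$.
It needs $O(s)$ additions, and multiplications or divisions by integers of $O(\log s)$ bits, on integers of $O(s\log s)$ bits, and so costs $O(s^2\log^2s)$.
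Since there are at most $s$ steps, the slow branches cost $O(1)$ in total on average.

When the loop ends, $Z=\hat Z<2^{P+1}$ is known exactly, by \cref{lem:scale}.
Let $g=\nu-c_{x^*}$.
Adding the other letters one kind at a time to the copies of $x^*$ writes $Z$ as a product of factors $\binom{a_x+c_x}{c_x}$, for $x\ne x^*$, with $a_x\ge c_{x^*}\ge c_x$.
Such a factor is at least $2^{c_x}$, so that $Z\ge2^g$ and $g\le P$.
We list the at most $g+1$ letters still present, with $x^*$ first.
At each position, lexicographic decoding runs through this list and subtracts $c_xZ/\nu$ from $X$ until $X<c_xZ/\nu$.
This takes $O(1)$ short operations if the letter found is $x^*$, and $O(g)$ at each of the $g$ other positions.
The total is $O(\sigma+\nu+P^2)=O(s)$ short operations.
\end{proof}

\section{Long nodes: halving from the leading bits}\label{sec:long}

In this section, $s>\sigma^8\ge256$.
We first show that slow branches are rare.

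\begin{lemma}\label{lem:rare}
If the rank of a long node is uniform, the probability that one of its steps takes the slow branch is $O(s^{-4})$.
\end{lemma}

\begin{proof}
By \cref{lem:bijection}, it suffices to show that $1-G/Z=O(s^{-5})$ at each of the $\sigma+1\le s$ steps.

At a choice step, $(Z_t/Z)_t$ is the law of the number of marked items among $c_j$ items drawn without replacement from $a$ marked and $b$ unmarked ones.
If $c_j>0$, Hoeffding's inequality~\cite[Thms.~1 and~4]{Hoeffding1963} bounds by $2\exp(-2\Delta^2/c_j)$ the probability that this number differs from its mean $\mu$ by at least $\Delta$.
The atypical values thus have a total probability of at most $2\exp(-2P)\le2^{-P}$; this also holds trivially if $c_j=0$.
For a typical $t$, \cref{lem:scale} gives
\[
Z_t-m_t2^e\le Z_t-\hat Z_t+2^e-1\le2^{-P-2}Z_t+2^{-P}Z.
\]
There are at most $s+1$ typical values, so that $1-G/Z\le(s+3)2^{-P}=O(s^{-5})$.

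At the product step, the same computation gives $m'2^{e'}\ge(1-2^{1-P})Z'$ and $m''2^{e''}\ge(1-2^{1-P})Z''$.
Hence $1-G/Z\le2^{2-P}$.
\end{proof}

A long node cannot afford to copy its rank, since doing so at every depth would cost a factor $\log n$.
We therefore treat the binary expansion of the initial rank as a \emph{stream}, which is read once, from the most significant bit.
A rank $X\in\rg Z$ is represented by two integers, its \emph{head} $U$ and its \emph{tail length} $\ell$, such that
\begin{equation}\label{eq:rep}
X=U2^\ell+Y,\qquad2^\ell\le Z,
\end{equation}
where $Y$ is formed by the next $\ell$ unread bits of the stream.
We measure the head by the real number $h=\lg Z-\ell\ge0$, so that $U<2^h$.
Moving a bit from the stream to the end of the head decreases $\ell$ by one and leaves $X$ unchanged.
The \emph{record} of a node consists of its counts, its head and its tail length, written without leading zeros.

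\begin{theorem}\label{thm:long}
There is a Turing machine, independent of $r$, that takes the record of a long node, reads part of its tail, and produces the records of its two children.
The rest of the tail is the tail of the first child followed by that of the second.
Let $h$, $h'$ and $h''$ measure the heads in these three records, and let $\chi=1$ if a step of the node takes the slow branch, and $\chi=0$ otherwise.
Then
\begin{equation}\label{eq:heads}
h'+h''\le h+2P+4+\chi\,s\lg\sigma,
\end{equation}
and the machine runs in $O\big(s^{1/8}h+s^{3/4}\log^{O(1)}s+\chi s^4\big)$ steps.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:count} involves at most $2\sigma+5\le s$ factorials, so that each estimate costs $\sigma\log^{O(1)}s$ steps by \cref{lem:stirling}.

At a choice step, if $\ell>e$, we first move $\ell-e$ bits to the head.
By \cref{lem:scale}, the measure of the head is then $\lg Z-e<P+2$.
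In all cases we now have $\ell\le e$, and $u=\lfloor U/2^{e-\ell}\rfloor$ is known and has at most $P+2$ bits.
We run through the $O(\sqrt{Ps})$ typical values, subtracting the $m_t$ from $u$.
This either finds the pair $(t,u')$ of~\eqref{eq:choice}, or shows that $X\ge G$.
In the first case we replace $u$ by $u'$ in the head.
Condition~\eqref{eq:rep} is preserved, since $2^\ell\le2^e\le m_t2^e\le Z_t$, and the measure of the head does not increase, since $Z_t\le Z$.

At the product step, if $\ell>e'+e''$, we likewise move $\ell-e'-e''$ bits to the head, whose measure is then less than $2P+4$.
The integer $u$ of~\eqref{eq:product} is now known, and the branch is decided by the test $u<m'm''$.
In the fast branch, put $\ell''=\min(\ell,e'')$ and $\ell'=\ell-\ell''\le e'$.
The tail consists of the last $\ell'$ bits of $y'$ followed by the last $\ell''$ bits of $y''$, and these become the tails of the children.
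All the other bits of $X'$ and $X''$ are obtained from $U$ by one division of $u$ by $m''$ and by copying.
Condition~\eqref{eq:rep} holds for the children because $2^{e'}\le Z'$ and $2^{e''}\le Z''$.
Moreover $h'+h''=\lg(Z'Z'')-\ell$.

If $\chi=0$, the measure of the head thus never exceeds $\max(h,2P+4)$, and neither does $h'+h''$.
Each of the $\sigma+1$ steps then costs $O(h+P)+\sigma\sqrt s\log^{O(1)}s$, which gives the stated time since $\sigma<s^{1/8}$.

A slow branch moves the whole tail to the head and computes exactly.
Each number~\eqref{eq:count} takes $O(s)$ multiplications and exact divisions by integers at most $s$, hence $O(s^2\log^2s)$ steps.
At a choice step, we locate $X-G$ among at most $s+1$ intervals of lengths $Z_t-m_t2^e$.
At the product step, the pairs missed by the fast branch form two rectangles, according to whether $X'<m'2^{e'}$ or not, and one division locates $X-G$ in the appropriate rectangle.
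Whatever the branches taken, the node therefore costs $O(\sigma s^3\log^2s)=O(s^4)$ steps, and $h'+h''\le\lg(Z'Z'')\le s\lg\sigma$.
\end{proof}

\section{The rank: a Knuth--Yao walk from an estimate}\label{sec:rank}

Let $z=\hat M$ be the first estimate computed by the root, at the precision $P=6\lceil\lg n\rceil$.
We shall use $2\le n\le M\le\sigma^n$.
Put
\[
\eta=2^{-P-1},\qquad z^+=z+\lfloor\eta z\rfloor,\qquad L_0=\lfloor\lg z\rfloor,\qquad J=\Big\lceil\frac{\lg n}{12}\Big\rceil,\qquad D=L_0+J.
\]
Since $M$ is an integer and $M\le z/(1-\eta/2)\le(1+\eta)z$, we have $z\le M\le z^+$.
We also have $2^{L_0}\le M<2^{L_0+2}$ and $P\ge2J$.
Define
\begin{equation}\label{eq:beta}
\beta(k)=\lfloor2^D/M\rfloor-\lfloor2^D/z^+\rfloor.
\end{equation}
This is $0$ or $1$, because $0\le2^D/M-2^D/z^+\le2^J\eta<1$.

For $\gamma\in\{0,\beta(k)\}$, let $Q=\lfloor2^D/z^+\rfloor+\gamma$, and
\[
Q_d=\begin{cases}\lfloor Q/2^{D-d}\rfloor&\text{if }0\le d\le D,\\ \lfloor2^d/M\rfloor&\text{if }d>D,\end{cases}
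\qquad\varepsilon_d=Q_d-2Q_{d-1},\qquad I_d=2^d-MQ_d.
\]
Then $Q_d$ equals $\lfloor2^d/M\rfloor$ or $\lfloor2^d/M\rfloor-1$, and always the former if $\gamma=\beta(k)$.
It follows that $Q_0=0$ and $0\le I_d<2M$.
We have $\varepsilon_d\in\{0,1\}$ for $d\ne D+1$, and $0\le\varepsilon_{D+1}\le3$.

\Cref{alg:rank} outputs each rank on exactly $\varepsilon_d$ strings of $d$ bits.
The ranks below $z$ are placed first, so that they can be output without knowing $M$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{Rank}$(k,\gamma)$}\label{alg:rank}
$v\leftarrow0$\;
\For{$d\leftarrow1,2,\dots$}{
  read a random bit $b$; $v\leftarrow2v+b$\;
  \lIf{$v<\varepsilon_dz$}{\Return{$v\bmod z$}}
  $v\leftarrow v-\varepsilon_dz$\;
  \lIf{$v\ge I_d$}{\Return{$z+\big((v-I_d)\bmod(M-z)\big)$}}
}
\end{algorithm}

\begin{theorem}\label{thm:rank}
For $\gamma\in\{0,\beta(k)\}$, \cref{alg:rank} is a sampler for the uniform distribution on $\rg M$, and $\E F<\Ent+2$.
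If $\gamma=\beta(k)$, equality holds in~\eqref{eq:ky}.
Given $z$, its expected cost is $O(\Ent+n)$, both in the bit-RAM and on a multitape Turing machine.
\end{theorem}

\begin{proof}
We claim that the strings of $d$ bits on which the algorithm has not halted correspond bijectively to the values $v\in\rg{I_d}$.
This is true for $d=0$.
If it is true for $d-1$, then after the next bit $v$ ranges over $\rg{2I_{d-1}}$, and
\[
2I_{d-1}=\varepsilon_dz+I_d+\varepsilon_d(M-z).
\]
The first $\varepsilon_dz$ values return each rank below $z$ exactly $\varepsilon_d$ times.
The next $I_d$ values continue, and the last ones return each remaining rank exactly $\varepsilon_d$ times; if $M=z$, the second test never succeeds.
This proves the claim.
Hence $\Prob(F>d)=I_d/2^d$, and each rank has probability $\sum_d\varepsilon_d2^{-d}=\lim_dQ_d/2^d=1/M$.
If $\gamma=\beta(k)$, then $I_d=2^d\bmod M$ for all $d$.

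To bound $\E F=\sum_{d\ge0}I_d/2^d$, let $L=\lfloor\Ent\rfloor$ and $x=M/2^L\in[1,2)$.
It suffices to prove
\begin{equation}\label{eq:tail}
\sum_{d>L}\frac{I_d}{2^d}<\sum_{d>L}\frac M{2^d}=x,
\end{equation}
for then $\E F<L+1+x\le L+2+\lg x=\Ent+2$, by the concavity of the logarithm.
If $\gamma=\beta(k)$, then $I_d<M$ and~\eqref{eq:tail} is clear.
Otherwise $\gamma=0$ and $\beta(k)=1$.
The integer $K=Q+1$ then satisfies $2^D/z^+<K\le2^D/M$, so that
\begin{equation}\label{eq:theta}
1\le K\le2^J\qquad\text{and}\qquad0\le\theta:=1-KM/2^D<\eta.
\end{equation}
For $d\le D$, we have $Q_d+1=\lceil K/2^{D-d}\rceil$, whence $I_d/2^d\le\theta+M/2^d$.
Next, $Q_{D+1}\ge2K$ gives $I_{D+1}/2^{D+1}\le\theta$.
For larger $d$, we have $I_d<M$.
Since $L_0\in\{L-1,L\}$, we have $L\le D\le L+J$, and the left-hand side of~\eqref{eq:tail} is at most
\[
x+(J+1)\theta-\frac M{2^{D+1}}<x+2^J\eta-2^{-J-1}\le x.
\]

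We now describe the implementation.
The integer $z^+$ has a mantissa of $O(\log n)$ bits, so that $Q$ costs $O(\log^2n)$, and its binary digits give the $\varepsilon_d$ for $d\le D$.
For $d<L_0$, we have $Q_d=0$ and both tests fail; these levels amount to copying random bits, at a total cost of $O(\Ent)$.
For $L_0\le d\le D$, we maintain the lower bound
\[
I_d^-=2^d-z^+Q_d=2I_{d-1}^--\varepsilon_dz^+\le I_d.
\]
If $v<I_d^-$, the second test is known to fail.
If $v\ge I_d^-$, or if the walk goes beyond level $D$, we compute $M$ and $I_d$ exactly, and continue with the recurrence $I_d=2I_{d-1}-\varepsilon_dM$.
Beyond level $D$, we have $\varepsilon_d=\lfloor2I_{d-1}/M\rfloor$, and $d$ need not be stored.

At the second test of a level $d\le D$, the number of possible values $v\ge I_d^-$ is at most
\[
I_d+\varepsilon_d(M-z)-I_d^-=Q_d(z^+-M)+\varepsilon_d(M-z)\le Q_d(z^+-z)\le\eta2^d,
\]
and each has probability $2^{-d}$.
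Thus $M$ is computed with probability at most $(J+1)\eta+2M/2^D=O(n^{-1/12})$.
Product trees and one division, with fast multiplication~\cite[Chs.~1--2]{BrentZimmermann}, give $M$ and $I_d$ in $n\log^{O(1)}n$ steps of a Turing machine, and the same bound holds in the bit-RAM by~\ref{B:tm}.
This contributes $O(n)$ on average.

Apart from this, a level $d\ge L_0$ makes $O(1)$ additions, subtractions and comparisons of integers of $O(\Ent+\log n)=O(\Ent)$ bits, since all the quotients are at most $3$.
The expected number of such levels is at most $\sum_{d\ge L_0-1}2M/2^d=O(1)$.
\end{proof}

By~\eqref{eq:theta}, $\beta(k)=1$ forces a small multiple of $M$ to be very close to a power of two.
We show that this is rare by the three-point argument for lattice points on convex curves, which goes back to Jarn\'{\i}k~\cite{Jarnik1926}.

\begin{lemma}\label{lem:exceptions}
For given $n$ and $r$, the proportion of the positive count vectors with $\beta(k)=1$ is $O(r^{1/3}n^{-1/4})$.
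\end{lemma}

\begin{proof}
If $\beta(k)=1$, then $\lg(KM)$ is within $2\eta$ of an integer for some $1\le K\le2^J$.
Fix $K$ and $k_2,\dots,k_r$, hence also $N=k_0+k_1\ge2$.
Then $\lg(KM)=f(k_0)$, where
\[
f(t)=\mathrm{const}-\lg\Gamma(t+1)-\lg\Gamma(N-t+1).
\]
Call an integer $1\le t\le N-1$ \emph{bad} if $f(t)$ is within $2\eta$ of an integer.
By symmetry, it suffices to count the bad integers in $[1,N/2]$.
The second derivative of $\ln\Gamma(t+1)$ is $\sum_{i\ge1}(t+i)^{-2}$, which lies between $1/(t+1)$ and $1/t$.
Hence $1/n\le-f''(t)\le3/t$ on $[1,N/2]$.

Let $T\ge1$, and let $t_1<t_2<t_3\le N/2$ be bad integers in $[T,2T)$.
For some $\xi\in(t_1,t_3)$,
\begin{align*}
\Delta&:=(t_3-t_2)f(t_1)-(t_3-t_1)f(t_2)+(t_2-t_1)f(t_3)\\
&\phantom{:}=\tfrac12f''(\xi)(t_2-t_1)(t_3-t_2)(t_3-t_1).
\end{align*}
The first expression is within $4n\eta\le2n^{-5}<1/n$ of an integer, and the second shows that $|\Delta|\ge1/n$.
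This integer is therefore not $0$, so that $|\Delta|\ge1/2$ and $t_3-t_1\ge(T/3)^{1/3}$.
There are thus $O(T^{2/3})$ bad integers $t\le N/2$ in $[T,2T)$.
Summing over the powers of two gives $O((N-1)^{2/3})$ bad integers in all.

There are $R=\binom{n-2}{r-1}$ choices of $(k_2,\dots,k_r)$, and the sum of $N-1$ over them is $\binom{n-1}r=R(n-1)/r$.
By concavity, the sum of $(N-1)^{2/3}$ is at most $R((n-1)/r)^{2/3}$.
The required proportion is therefore $O\big(2^J(r/(n-1))^{1/3}\big)$, and $2^J\le2n^{1/12}$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Two points remain.
The heads must stay short on average, and a node of length $s$ must not pay for addresses of $\log n$ bits.
The shape of the recursion tree depends only on $n$ and $\sigma$, and a node of depth $d$ has length $\lfloor s_d\rfloor$ or $\lceil s_d\rceil$, where $s_d=n/2^d$.
We give the root the tail length $L_0$, so that its head has measure less than $2$.

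\begin{lemma}\label{lem:heads}
Suppose that the initial rank is uniform, and let $E_d$ be the expected sum of the measures of the heads in the records of depth $d$.
If there is a long node of depth $d$, then $E_d=O(2^d\lg s_d)$.
\end{lemma}

\begin{proof}
By \cref{lem:bijection,lem:rare}, $\E\chi=O(s^{-4})$ at each long node.
Inequality~\eqref{eq:heads} holds on every run, so that we may take expectations and sum over the long nodes of depth $i<d$.
This gives $E_{i+1}\le E_i+O(2^i\lg s_i)$.
Since $E_0<2$ and $\lg s_i=\lg s_d+d-i$, we get
\[
E_d=O\Big(\sum_{i\le d}2^i(\lg s_d+d-i)\Big)=O(2^d\lg s_d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
\textsc{Decode} is a bijection (\cref{lem:bijection}) and reads no random bit.
Parts (i), (ii) and (iv) thus follow from \cref{thm:rank,lem:lower,lem:exceptions}; the bit $\beta(k)$ is obtained from~\eqref{eq:beta} by computing $M$ exactly, as in the proof of \cref{thm:rank}.

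We prove (iii) first in the bit-RAM.
Reading the counts costs $O(\sigma\log n)$, which is $O(n\log\sigma)$ since $2\le\sigma\le n$.
The tables cost $O(\sigma)$.
The estimate $z$ costs $O(n\log\sigma)$, by \cref{lem:running} if the root is short, and by \cref{lem:stirling} and~\ref{B:tm} if it is long.
The rank then costs $O(\Ent+n)=O(n\log\sigma)$ on average.

For the decoding, let $C$ be a large absolute integer constant.
A node of depth $d$ and length $s$ works in the \emph{zone} of addresses $[2^{Ci},2^{Ci+1})$, where $i=\lceil\lg n\rceil-d$.
Since $\sigma\le s\le2^i<2(s+1)$, the addresses of this zone and of the adjacent zones have $O(\log s)$ bits.
The zone lies above the tables, and it is large enough for \cref{thm:short,thm:long}.
A long node keeps the records of its two children in its zone, together with a flag telling which of them is running, and erases its work tapes after use.
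The stream and the output lie above all the zones, and each has a reserved pointer that moves in one direction.
By~\ref{B:scan}, these two pointers cost $O(n\log\sigma)$ in total.

A short node begins by moving its whole tail to its head, at a cost of $O(s\log\sigma)$.
By induction and \cref{thm:long}, every call reads exactly its own tail, so that the stream is correctly positioned when the next call starts.
The lengths of the short nodes add up to $n$.
By \cref{lem:bijection,thm:short}, these nodes cost $O(n\log\sigma)$ in total on average.

By \cref{thm:long} and~\ref{B:tm}, a long node costs $O\big(s^{4/5}(h+1)+\chi s^4\log s\big)$ bit operations.
By \cref{lem:rare,lem:heads}, the long nodes of depth $d$ therefore cost on average
\[
O\big(s_d^{4/5}(E_d+2^d)\big)=O\big(n\,s_d^{-1/5}\lg s_d\big).
\]
The relevant values of $s_d$ exceed $256$ and form a geometric progression, so that the sum over $d$ is $O(n)$.
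This proves the bound in the bit-RAM.

Finally, let $r$ be fixed and consider a Turing machine.
The stream and the output have their own tapes, and the records of the pending calls are stacked on a third one.
Pushing and popping a record costs its length, which is at most the time spent producing it.
The long nodes are processed by the machine of \cref{thm:long}, and the sum above bounds their expected cost by $O(n)$.
A short node has length at most $\sigma^8$, so that its record and its tail take finitely many values, and the finite control decodes it in $O(1)$ steps.
The estimate $z$ and the rank cost $O(n)$ on average by \cref{lem:stirling,thm:rank}, the root being long for all but finitely many inputs.
\end{proof}

\begin{proof}[Proof of \cref{cor:subsets}]
Apply \cref{thm:main} with $\gamma=0$ to the count vectors $(n-k,k)$ and $(1,\dots,1)$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

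We have not shown that Knuth--Yao optimality can be reached in linear expected time for every input without the bit $\beta(k)$.
The difficulty is not specific to our algorithm.
By~\eqref{eq:ky}, a Knuth--Yao optimal sampler never halts before reading $\lceil\lg M\rceil$ bits, and halts after exactly this number of bits with probability greater than $1/2$.
Any such sampler thus gives a randomised algorithm for $\lceil\lg M\rceil$.
Even for binomial coefficients, we know neither how to compute this integer in linear time for all inputs, nor a bound on their distance to the powers of two that would make an approximation sufficient.

Our time bounds are averages, and they rely on the freedom to choose the order of the words.
They leave open the cost of decoding in lexicographic order, and the existence of a bijection from $\rg M$ onto $\W(k)$ that is decoded in linear time in the worst case.
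The exponents in $P$, in $J$ and in the threshold $\sigma^8$ were chosen for convenience.

Random access is used only at the short nodes.
It would be interesting to know whether a multitape Turing machine can reach the expected time $O(n\lg(r+1))$ when the alphabet grows, for instance for permutations.

\end{document}
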